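\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asmp}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{Staged-FTRL: self-play regret independent of the number of\\ information sets in extensive games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret minimization in self-play is the standard way to solve large extensive games with imperfect information. The regret bounds of \citet{zhou} for CFR and Lazy-CFR grow with a parameter $\xi$ that is typically polynomial in the size of the game tree. Later work removed the dependence on the number of rounds $T$, but kept a polynomial dependence on the size of the tree. In this paper we give bounds that do not involve the number of information sets. Suppose that every decision offers at most $A$ actions and that play splits into $k$ stages, in each of which one player makes at most $m$ moves. Let $\beta=200m^2\log_2(2A)$. Our deterministic algorithm, Staged-FTRL, keeps the sum of the regrets below $2\beta^{2k-1}$ and the regret of each of the $N$ players below $N\beta^{2k+1}\ln(eT)$. A round takes nearly linear time. In particular, a two-player zero-sum game with a constant number of short stages and $|H|$ histories is solved to accuracy $\epsilon$ in time $\widetilde O(|H|/\epsilon)$. A simpler algorithm based on lazy update shows that refereed games with any constant number $j\ge2$ of turns recognize exactly PSPACE.
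\end{abstract}

\section{Introduction}

An extensive game describes players who act in sequence while seeing only part of what has happened. Large two-player zero-sum games of this kind are usually solved by self-play: both players minimize regret, and their average strategies approach a Nash equilibrium (NE). Counterfactual regret minimization (CFR) \citep{zinkevich} is the best-known example. The regret bound of such a method determines how many rounds it needs.

\citet{zhou} proved that CFR has regret $O(\sqrt{\xi DT\log A})$, and that their cheaper variant Lazy-CFR has regret $O(D\sqrt{\xi T\log A})$. Here $T$ is the number of rounds, $D$ is the depth, $A$ is the number of actions, and $\xi$ is the largest number of a player's information sets (infosets) that one pure strategy of that player leaves reachable. Their bounds have since been improved in two ways. Let $\cV$ be the larger of the players' sets of reduced pure strategies. Against an adversary, the optimal regret for large $T$ is $\Theta(\sqrt{T\log|\cV|})$ \citep{komwu,fan,tropical}. In self-play, the best bound we know of is $O(\log|\cV|)$ for a fixed number of players \citep{fan,haluo}.

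All of these bounds are polynomial in the size of the tree, even at constant depth. For example, let two players receive private cards and then alternate for $D\ge2$ public moves with $A$ actions each. Both $\xi$ and $\log_2|\cV|$ are at least $A^{\lfloor D/2\rfloor}$, so the bounds say nothing until about that many rounds have been played.

We show that this dependence can be avoided in self-play. Suppose that play splits into $k$ stages, each consisting of at most $m$ moves of one player (Assumption~\ref{asmp}). In the example, $k=D$ and $m=1$. Let $\beta=200m^2\log_2(2A)$. Our main theorem, Thm~\ref{thm:main}, gives an algorithm with nearly linear time per round whose regrets satisfy
\[
\sum_{i=1}^N R_T^i\le 2\beta^{2k-1},\qquad \max_i R_T^i\le N\beta^{2k+1}\ln(eT).
\]
This holds for any number $N$ of players and for general-sum rewards. In the example, $\beta^{2k+1}\le\xi^{O(\log\log A/\log A)}$ as $A$ grows, uniformly in $D$. At fixed depth the bound is polylogarithmic in $A$ where the earlier ones are polynomial. For zero-sum games of fixed depth with $|H|$ histories, the time to find an $\epsilon$-NE falls from $\widetilde O(|H|\log|\cV|/\epsilon)$ to $\widetilde O(|H|/\epsilon)$.

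The idea is as follows. The factor $\xi$ arises because every infoset is regularized as if the opponents might send all their probability there. If the regularization of an infoset is instead proportional to the probability that the opponents reach it, the total is a sum along a single play. The difficulty is that these reach probabilities move. But the reach probability of an infoset depends only on earlier stages, so we make earlier stages move more slowly than later ones.

Lazy update gives the simplest form of this idea (Thm~\ref{thm:lazy}). Its rate in $T$ is poor, but it suffices to prove $\mathrm{RG}(j)=\mathrm{PSPACE}$ for every constant $j\ge2$, where $\mathrm{RG}(j)$ is the class of languages with $j$-turn refereed games (Thm~\ref{thm:rg}). \citet{fk} proved the case $j=2$, and \citet{gw} list larger $j$ as open.

Our results have three limits. They concern self-play, and the main algorithm lets each player read the others' strategies, as an offline solver can. They require the stage structure. Finally, they are exponential in $k$, so for deep games with few actions and frequent alternation the bound $\log|\cV|$ remains better. A known hardness result indicates that an exponential dependence on $k$ is necessary for three players. We have not optimized constants and report no experiments.

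Sec.~\ref{sec:pre} fixes notation. Sec.~\ref{sec:upper} proves the regret bounds, and Sec.~\ref{sec:alg} gives the algorithm and its running time. Sec.~\ref{sec:lower} treats lower bounds and refereed games, and Sec.~\ref{sec:related} discusses related work.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Extensive games}

We consider a finite game with perfect recall, $N$ players and chance. Let $H$ be its tree of histories. A \emph{play} is a path from the root to a terminal history $z$, where player $i$ receives $u^i(z)\in[-1,1]$. A \emph{move} always means an action of a player, not of chance. A play has at most $D$ moves, and each move is chosen from at most $A\ge2$ actions. Chance may have any number of outcomes. We delete those of probability zero.

Let $\cI^i$ be the set of infosets at which $i$ acts, and let $\cI=\bigcup_i\cI^i$. A profile $\sigma=(\sigma^i,\sigma^{-i})$ gives each infoset $I$ a distribution $\sigma(I)$ with entries $\sigma(I,a)$. We write $\sigma(h)=\sigma(I)$ for $h\in I$, and call $\sigma$ \emph{fully mixed} if all entries are positive. The expected reward of $i$ is $u^i(\sigma)$, and it is $u^i(\sigma\mid h)$ if play starts at $h$.

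The probability of reaching $h$ factors as $\pi_\sigma(h)=\pi^i_\sigma(h)\pi^{-i}_\sigma(h)$. The first factor comes from $i$, and the second from chance and the other players. For $I\in\cI^i$, perfect recall gives all $h\in I$ a common first factor $\pi^i_\sigma(I)$. Put $\pi^{-i}_\sigma(I)=\sum_{h\in I}\pi^{-i}_\sigma(h)$ and $\pi_\sigma(I)=\pi^i_\sigma(I)\pi^{-i}_\sigma(I)$. In this notation, $\xi=\max_{i,\sigma}\sum_{I\in\cI^i}\pi^i_\sigma(I)$.

We assume the following throughout.

\begin{Asmp}\label{asmp}
Each infoset $I$ has a given stage $s(I)\in\{1,\dots,k\}$. Along every play, the stages of successive moves never decrease, and they increase whenever the mover changes. At most $m$ moves of a play have the same stage.
\end{Asmp}

Thus $D\le km$. We write $s(h)=s(I)$ for $h\in I$. If the mover always knows how many moves have been made, the assumption holds with $k=D$ and $m=1$. This covers alternating games and games played in synchronous rounds. It can fail when players do not know the order in which they act.

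\subsection{Regret minimization}

If profiles $\sigma_1,\dots,\sigma_T$ are played, the regret of player $i$ is
\[
R^i_T=\max_{\tau^i}R^i_T(\tau^i),\qquad
R^i_T(\tau^i)=\sum_{t=1}^T\big(u^i(\tau^i,\sigma_t^{-i})-u^i(\sigma_t)\big).
\]
Let $\bar\sigma^i$ be the strategy whose reach probabilities $\pi^i_{\bar\sigma}$ are the averages of the $\pi^i_{\sigma_t}$. Rewards are linear in these probabilities, so in a two-player zero-sum game
\begin{equation}\label{eq:gap}
\max_{\tau^1}u^1(\tau^1,\bar\sigma^2)+\max_{\tau^2}u^2(\bar\sigma^1,\tau^2)=(R^1_T+R^2_T)/T .
\end{equation}
If this is at most $\epsilon$, then $\bar\sigma$ is an $\epsilon$-NE. In any game, the uniform mixture of the $\sigma_t$ is an $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) exactly when $\max_iR^i_T\le\epsilon T$.

In online linear optimization (OLO) on a simplex, a learner picks a distribution $p_j$ on at most $A$ actions and then sees a reward vector $r_j$ with entries in $[-1,1]$. Hedge plays $p_j(a)\propto\exp(\eta\sum_{l<j}r_l(a))$. With $\eta=\sqrt{2\ln A/M}$, it satisfies \citep[Theorem~2.2]{cbl}
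\begin{equation}\label{eq:hedge}
\max_p\sum_{j=1}^M\langle p-p_j,r_j\rangle\le\sqrt{2M\ln A}.
\end{equation}

\subsection{Counterfactual regret minimization}

For a fully mixed $\sigma_t$ and $I\in\cI^i$, define the normalized counterfactual reward
\[
q_t(I,a)=\frac{1}{\pi^{-i}_{\sigma_t}(I)}\sum_{h\in I}\pi^{-i}_{\sigma_t}(h)\,u^i(\sigma_t\mid ha)\in[-1,1].
\]
The analysis of \citet{zhou} starts from the identity
\begin{equation}\label{eq:decomp}
R^i_T(\tau^i)=\sum_{I\in\cI^i}\pi^i_\tau(I)\sum_{t=1}^T\pi^{-i}_{\sigma_t}(I)\,\langle\tau(I)-\sigma_t(I),q_t(I)\rangle .
\end{equation}
To obtain it, telescope $u^i(\sigma_t\mid h)$ along a play drawn from $(\tau^i,\sigma_t^{-i})$. Only the moves of $i$ contribute in expectation. The expected number of those moves is
\begin{equation}\label{eq:moves}
\sum_{I\in\cI^i}\pi^i_\tau(I)\pi^{-i}_{\sigma_t}(I)\le D .
\end{equation}

\section{Staged updates and regret upper bound}\label{sec:upper}

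We first remove $\xi$ with a lazy update schedule. To obtain a fast rate, we then replace the schedule by a weighted regularizer, first for one OLO and then for the whole game.

\subsection{Lazy update by stages}\label{sec:lazy}

Let $T=M^k$. For $s=0,\dots,k$, cut the rounds into consecutive \emph{$s$-segments} of length $M^{k-s}$. Each $(s-1)$-segment consists of $M$ $s$-segments. An infoset $I$ of stage $s$ keeps its strategy fixed during each $s$-segment. On each $(s-1)$-segment it runs a fresh copy of Hedge for $M$ steps. The reward vector of a step is the average of $q_t(I)$ over the corresponding $s$-segment.

For later use, we let the algorithm replace $q_t(I,a)$ by any $\hat q_t(I,a)\in[-1,1]$ with $|\hat q_t(I,a)-q_t(I,a)|\le\delta$.

\begin{Thm}\label{thm:lazy}
If all players follow this schedule, then each of them has
\[
R^i_T\le DT\big(\sqrt{2\ln A/M}+2\delta\big).
\]
For $\delta=0$ the bound is $D\sqrt{2\ln A}\;T^{1-1/(2k)}$.
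\end{Thm}

\begin{proof}
Fix $\tau^i$, an infoset $I\in\cI^i$ of stage $s$, and an $(s-1)$-segment $J$. Every move of another player that precedes $I$ has stage at most $s-1$. Hence $\pi^{-i}_{\sigma_t}(I)$ is constant on $J$, and Eq.~\eqref{eq:hedge} gives
\[
\sum_{t\in J}\pi^{-i}_{\sigma_t}(I)\langle\tau(I)-\sigma_t(I),q_t(I)\rangle
\le\big(\sqrt{2\ln A/M}+2\delta\big)\sum_{t\in J}\pi^{-i}_{\sigma_t}(I).
\]
Multiply by $\pi^i_\tau(I)$, sum over $J$ and $I$, and apply Eqs.~\eqref{eq:decomp} and \eqref{eq:moves}.
\end{proof}

Average regret $\epsilon$ is thus reached in $\lceil2D^2\ln A/\epsilon^2\rceil^k$ rounds. The rest of this section replaces $\epsilon^{-2k}$ by $\epsilon^{-1}$, up to a logarithm.

\subsection{A stable update for OLOs}

Let $L=\log_2(2A)$ and $\gamma=1/L$, so that $\gamma\le1/2$ and $A^\gamma\le2$. We use the Tsallis entropy
\[
\phi(p)=\sum_a p_a^{1-\gamma}-1 .
\]
Write $\partial$ for the derivative along a smooth path. Since $1\le\sum_ap_a^{1-\gamma}\le A^\gamma$,
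\begin{equation}\label{eq:phi}
0\le\phi(p)\le1,\qquad |\partial\phi(p)|\le2\max_a|\partial\ln p_a| .
\end{equation}

\begin{Lem}\label{lem:local}
For a vector $Q$ and a number $W>0$, the function $\langle Q,p\rangle+W\phi(p)$ has a unique maximizer $p$ on the simplex. It is positive and depends smoothly on $(Q,W)$. For every action $a$,
\[
p_a^{-\gamma}\le2+\frac{4\|Q\|_\infty}{W},\qquad
|\partial\ln p_a|\le\frac LW\big(4\|\partial Q\|_\infty+|\partial W|\big).
\]
\end{Lem}

\begin{proof}
The function $\phi$ is strictly concave and has infinite inward slope at the boundary. So the maximizer is unique and positive, and for some $\nu$,
\begin{equation}\label{eq:kkt}
Q_a+(1-\gamma)Wp_a^{-\gamma}=\nu\quad\text{for all }a.
\end{equation}
Smoothness follows from the implicit function theorem. Comparing $a$ with an action of probability at least $1/A$ gives the first inequality.

Now differentiate Eq.~\eqref{eq:kkt} and eliminate $\partial\nu$ using $\sum_ap_a\,\partial\ln p_a=0$. With $S=\sum_bp_b^{1+\gamma}$, this gives
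\[
\partial\ln p_a=\frac LW\left[\Big(1-\frac{p_a^\gamma}{S}\Big)\partial W
+\frac{p_a^\gamma}{1-\gamma}\Big(\partial Q_a-\sum_b\frac{p_b^{1+\gamma}}{S}\,\partial Q_b\Big)\right].
\]
By convexity $S\ge A^{-\gamma}\ge1/2$, so $|1-p_a^\gamma/S|\le1$. Also $p_a^\gamma/(1-\gamma)\le2$. The second inequality follows.
\end{proof}

The point is that a small relative change of $W$ causes a small relative change of every $p_a$, however small $p_a$ is. Hedge lacks this property. We need it because $W$ will contain a reach probability.

\subsection{Staged regularization for extensive games}

Define
\[
\beta=200Lm^2,\qquad \Gamma=2\beta^{2k-1},\qquad w_s=\frac{\beta^{2(k-s)+1}}{m}\quad(0\le s\le k).
\]
All players share one regularizer,
\[
\Psi(\sigma)=\sum_{I\in\cI}w_{s(I)}\,\pi_\sigma(I)\,\phi(\sigma(I)).
\]
It is the expected sum of $w_{s(h)}\phi(\sigma(h))$ over the moves of one play. Therefore
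\begin{equation}\label{eq:range}
0\le\Psi\le m\sum_{s=1}^kw_s\le\Gamma-1,
\end{equation}
whatever the number of infosets. Each player also has a \emph{temperature} $\theta_i\ge1$, which rises when that player's regret is very negative. Temperatures are needed only for the bound on individual regrets. They behave like a stage $0$.

\paragraph{The response map.}
Fix a round $t$. If $\sigma$ were played in this round, the regret of $i$ against $\tau^i$ would become
\[
G^i_\sigma(\tau^i)=R^i_{t-1}(\tau^i)+u^i(\tau^i,\sigma^{-i})-u^i(\sigma).
\]
A \emph{state} is a pair $\omega=(\sigma,\theta)$ with $\sigma$ fully mixed and $\theta\in[1,\infty)^N$. Define $\cB(\sigma,\theta)=(\tau,\theta^+)$ by
\begin{equation}\label{eq:map}
\tau^i=\argmax_{x^i}\big\{G^i_\sigma(x^i)+\theta_i\Psi(x^i,\sigma^{-i})\big\},\qquad
\theta_i^+=\max\big\{1,\,-G^i_\sigma(\tau^i)/w_0\big\},
\end{equation}
where $x^i$ ranges over the strategies of $i$. This is a follow-the-regularized-leader (FTRL) step. For a fixed profile $\hat\sigma$, let $\cB_{\hat\sigma}$ be the same map with $G^i_{\hat\sigma}$ in place of $G^i_\sigma$. Thus $\cB(\sigma,\theta)=\cB_\sigma(\sigma,\theta)$.

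The strategy $\tau^i$ is found by one backward pass. Fix $i$. At a history $h$ where some player moves, put $W(h)=\theta_iw_{s(h)}\pi^{-i}_\sigma(h)$, and let $W(I)=\sum_{h\in I}W(h)$. Define
\[
c(h)=\begin{cases}
u^i(h)\big(\pi^{-i}_\sigma(h)+\sum_{t'<t}\pi^{-i}_{\sigma_{t'}}(h)\big)&\text{if $h$ is terminal},\\
W(h)\,\phi(\sigma(h))&\text{if a player other than $i$ moves at $h$},\\
0&\text{otherwise}.
\end{cases}
\]
Up to a constant, the objective in Eq.~\eqref{eq:map} equals
\[
\sum_h\pi^i_x(h)c(h)+\sum_{I\in\cI^i}\pi^i_x(I)W(I)\phi(x(I)).
\]
Let $H(I,a)$ be the set of histories in which the last move of $i$ was $a$ at $I$. Let $succ(I,a)$ be the set of infosets of $i$ contained in $H(I,a)$. By perfect recall, the objective is maximized by the recursion
\begin{equation}\label{eq:dp}
Q(I,a)=\sum_{h\in H(I,a)}c(h)+\sum_{I'\in succ(I,a)}V(I'),\qquad
V(I)=\max_p\big\{\langle Q(I),p\rangle+W(I)\phi(p)\big\}.
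\end{equation}
An optimal strategy must use the local maximizer at every infoset that it reaches. Since $W(I)>0$, Lem~\ref{lem:local} and induction from the root show that $\tau^i$ is unique and fully mixed.

\paragraph{Contraction.}
We measure relative changes, giving more weight to earlier stages:
\[
\rho(\omega,\omega')=\max\left\{\max_{I,a}\beta^{k-s(I)}\Big|\ln\frac{\sigma(I,a)}{\sigma'(I,a)}\Big|,\ \max_i\beta^k\Big|\ln\frac{\theta_i}{\theta_i'}\Big|\right\}.
\]
Let $b_i=\max\{1,-(R^i_{t-1}+2)/w_0\}$. Let $\cS_t$ be the set of states with $b_i\le\theta_i\le2b_i$ for all $i$.

\begin{Lem}\label{lem:contract}
Let $F$ be $\cB$, or $\cB_{\hat\sigma}$ for any fixed $\hat\sigma$. Then $F$ maps $\cS_t$ into itself, and every state fixed by $F$ lies in $\cS_t$. Moreover,
\[
\rho(F\omega,F\omega')\le\tfrac12\rho(\omega,\omega')\qquad\text{for all }\omega,\omega'\in\cS_t .
\]
\end{Lem}

The proof is in Appendix~\ref{app:contract}. It rests on two comparisons at an infoset of stage $s$. The metric allows earlier stages to move only $1/\beta$ times as fast as stage $s$, so they barely change the reach probability. Stage $s+j$ may move $\beta^j$ times as fast, but its weight in $\Psi$ is $\beta^{2j}$ times smaller. Both influences are thus of relative order $1/\beta$. Both are also expectations along one play, so no sum over infosets appears.

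We can now state the main theorem. Running times count operations on real numbers, with $\exp$ and $\ln$ at unit cost. Let
\[
\delta_t=\frac1{8NDt^2},\qquad K_t=k\ln\beta+\ln(Nt).
\]

\begin{Thm}[Main theorem]\label{thm:main}
Suppose that in each round $t$ the played profile $\sigma_t$ belongs to a state $\omega_t\in\cS_t$ with $\rho(\omega_t,\cB\omega_t)\le\delta_t$. Then for every $T\ge1$,
\[
\sum_{i=1}^NR^i_T\le2\beta^{2k-1},\qquad \max_iR^i_T\le N\beta^{2k+1}\ln(eT).
\]
Alg.~\ref{alg} finds such a state deterministically in time $O(N|H|K_t^2)$.
\end{Thm}

\begin{proof}
The last claim is Lem~\ref{lem:time}. For the regrets, define
\[
\Phi_t(\sigma,\theta)=\Psi(\sigma)+\sum_{i=1}^N\Big(\frac{R^i_t(\sigma^i)}{\theta_i}-w_0\ln\theta_i\Big)
\]
for all profiles $\sigma$ and all $\theta\in[1,\infty)^N$. This function is continuous and tends to $-\infty$ uniformly in $\sigma$ as $\max_i\theta_i\to\infty$. So it has a maximizer $\omega^*=(\sigma^*,\theta^*)$. We show that $\omega^*$ is close to $\omega_t$.

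First, $\sigma^*$ is fully mixed. Otherwise take a shortest history whose infoset $I$ has an action of probability zero. Then $\pi_{\sigma^*}(I)>0$. No play meets $I$ twice, so as a function of $\sigma(I)$ alone, $\Phi_t$ is an affine function plus a positive multiple of $\phi$. By Lem~\ref{lem:local} its maximizer is positive, a contradiction.

Next, maximize over one block of variables at a time. The strategy $\sigma^{*,i}$ maximizes $R^i_t(\cdot)+\theta_i^*\Psi(\cdot,\sigma^{*,-i})$. Differentiating in $\theta_i$ gives $\theta^*_i=\max\{1,-R^i_t(\sigma^{*,i})/w_0\}$. Since $R^i_t(\cdot)=G^i_{\sigma_t}(\cdot)$, the state $\omega^*$ is a fixed point of $\cB_{\sigma_t}$. We also have $\cB\omega_t=\cB_{\sigma_t}\omega_t$. Lem~\ref{lem:contract} now gives $\omega^*\in\cS_t$ and
\[
\rho(\omega_t,\omega^*)\le\delta_t+\rho(\cB_{\sigma_t}\omega_t,\cB_{\sigma_t}\omega^*)\le\delta_t+\tfrac12\rho(\omega_t,\omega^*).
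\]
Hence $\rho(\omega_t,\omega^*)\le2\delta_t$.

Replacing $\sigma^i_t$ by $\sigma^{*,i}$ therefore changes the logarithm of the probability of each play by at most $2D\delta_t$. So
\[
|u^i(\sigma^{*,i},\sigma_t^{-i})-u^i(\sigma_t)|\le e^{2D\delta_t}-1\le4D\delta_t .
\]
It follows that
\[
\max\Phi_t=\Phi_{t-1}(\omega^*)+\sum_i\frac{u^i(\sigma^{*,i},\sigma_t^{-i})-u^i(\sigma_t)}{\theta_i^*}
\le\max\Phi_{t-1}+\frac1{2t^2}.
\]
By Eq.~\eqref{eq:range}, $\max\Phi_0\le\Gamma-1$. Summing over $t$ gives $\max\Phi_T\le\Gamma$.

Finally, evaluate $\Phi_T$ at the profile of best strategies in hindsight, and use $\Psi\ge0$. With all temperatures equal to $1$, we get $\sum_iR^i_T\le\Gamma$. With $\theta_i=1$ and $\theta_j=T$ for $j\ne i$, the bound $R^j_T\ge-2T$ gives
\[
R^i_T\le\Gamma+(N-1)(2+w_0\ln T)\le N\beta^{2k+1}\ln(eT).\qedhere
\]
\end{proof}

\section{Staged-FTRL}\label{sec:alg}

By Lem~\ref{lem:contract}, the state required in Thm~\ref{thm:main} can be found by iterating $\cB$. Alg.~\ref{alg} does this.

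\begin{algorithm}[ht]
\caption{Staged-FTRL}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE For each player $i$, compute $R^i_{t-1}$ and $b_i$ by a best-response pass.
\STATE Let $\omega'$ consist of the uniform profile and the temperatures $b_1,\dots,b_N$.
\REPEAT
\STATE $\omega\leftarrow\omega'$.
\STATE Using Eq.~\eqref{eq:dp}, compute $\omega'\in\cS_t$ with $\rho(\omega',\cB\omega)\le\delta_t/16$.
\UNTIL{$\rho(\omega,\omega')\le\delta_t/2$}
\STATE Set $\omega_t=\omega$, play its profile $\sigma_t$, and update the cumulative rewards.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Lem}\label{lem:time}
In round $t$, the inner loop of Alg.~\ref{alg} runs $O(K_t)$ times, and each iteration takes time $O(N|H|K_t)$. Its output satisfies $\omega_t\in\cS_t$ and $\rho(\omega_t,\cB\omega_t)\le\delta_t$.
\end{Lem}

The proof is in Appendix~\ref{app:impl}. It accounts for the error made in solving the local problems of Eq.~\eqref{eq:dp} by bisection.

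\begin{Cor}\label{cor:ne}
Let $0<\epsilon\le1$ and $\Gamma=2(200m^2\log_2(2A))^{2k-1}$. In a two-player zero-sum game, Staged-FTRL finds an $\epsilon$-NE in $\lceil\Gamma/\epsilon\rceil$ rounds and in time
\[
O\Big(|H|\,\frac\Gamma\epsilon\,\log^2\frac\Gamma\epsilon\Big).
\]
In an $N$-player general-sum game, it finds an $\epsilon$-CCE in $O(B\log B)$ rounds, where $B=N\beta^{2k+1}/\epsilon$.
\end{Cor}

\begin{proof}
For the first claim, combine Thm~\ref{thm:main} with Eq.~\eqref{eq:gap}, and note that $K_t=O(\log(\Gamma/\epsilon))$ for $t\le\lceil\Gamma/\epsilon\rceil$. For the second, choose $T$ with $B\ln(eT)\le T$.
\end{proof}

If $k$ is constant and $m$ is polylogarithmic in $|H|$, the time for an $\epsilon$-NE is $\widetilde O(|H|/\epsilon)$. Unlike Lazy-CFR, Alg.~\ref{alg} visits the whole tree in every round. Its saving is in the number of traversals, which is $\widetilde O(1/\epsilon)$ for these games, inner iterations included.

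\section{Lower bounds and refereed games}\label{sec:lower}

Two known lower bounds show which features of Thm~\ref{thm:main} are necessary.

First, the restriction to self-play is necessary. \citet{tropical} prove that on every decision tree, once $T\ge C\log^{14}(|\cV|+1)$, an adversary can force regret $\Omega(\sqrt{T\log|\cV|})$. Their adversary, like that of \citet{zhou}, redraws the reach probabilities in every round. Our updates prevent such changes.

Second, the dependence on $k$ is close to the best possible for three players. \citet[Theorem~3.1]{pr-cce} prove the following for an absolute constant $\epsilon>0$. Unless PPAD has quasi-polynomial time algorithms, no polynomial-time algorithm finds an $\epsilon$-CCE of a three-player extensive game that mixes only $T=2^{\log^{1-o(1)}|\cI|}$ profiles. Their construction needs $\Theta(\log T)$ repetitions of a three-move game, so it satisfies Assumption~\ref{asmp} with $k=\Theta(\log T)$ and $m=1$. Under their hypothesis, $2^{\Omega(k)}$ rounds are therefore necessary. Cor~\ref{cor:ne} shows that $2^{O(k\log\log A)}$ rounds suffice.

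For two players, our bounds settle a question in complexity theory. In a \emph{refereed game}, a polynomial-time verifier with private coins exchanges private messages with two provers on a fixed schedule. One prover wants it to accept, and the other wants it to reject. Under optimal play, it must accept yes-instances with probability at least $2/3$ and no-instances with probability at most $1/3$. The class $\mathrm{RG}(j)$ allows $j$ messages between the verifier and each prover, with the two conversations running in parallel. \citet{fk} proved that $\mathrm{RG}(2)=\mathrm{PSPACE}$, and that polynomially many messages give EXP.

\begin{Thm}\label{thm:rg}
Let $k$ be a constant. Suppose that a language has a refereed game whose schedule splits into $k$ consecutive blocks, in each of which the verifier talks to only one prover. A block may contain polynomially many messages. Then the language is in $\mathrm{PSPACE}$. In particular, $\mathrm{RG}(j)=\mathrm{PSPACE}$ for every constant $j\ge2$.
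\end{Thm}

The proof, in Appendix~\ref{app:rg}, simulates the algorithm of Thm~\ref{thm:lazy} on a game of exponential size. \citet{gw} proved the case of two blocks, even for quantum verifiers. By the EXP characterization, Thm~\ref{thm:rg} does not extend to polynomially many blocks unless $\mathrm{PSPACE}=\mathrm{EXP}$.

\section{Related work}\label{sec:related}

The $\log|\cV|$ scale for extensive games comes from kernelized multiplicative weights \citep{komwu} and the equivalent dilated entropy. \citet{fan} and \citet{tropical} show that this regularizer is optimal for the usual mirror descent analysis. Their results concern regularizers of one player's strategy, so they do not apply to $\Psi$. Constant individual regret in general games was obtained recently \citep{liu26,morm,haluo}. The method of \citet{haluo} has an efficient extensive-form implementation and regret $O(\sqrt N\log|\cV|)$. These methods are uncoupled, which Alg.~\ref{alg} is not. Sampling methods \citep[e.g.,][]{fiegel} avoid full traversals, but their cost scales as $1/\epsilon^2$.

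The closest precedent for Thm~\ref{thm:main} is the area-convex regularizer of \citet{sherman}; see also \citet{jt}. It solves box-simplex games, which can be written as two-stage games, in nearly linear time. It weights the regularizer of one player by the strategy of the other, and adds a larger multiple of the other's entropy. Our $\Psi$ extends this design to any number of stages and players, although our proof uses a contraction in place of area convexity. Reach-weighted regularizers for extensive games appear in \citet{perolat} and \citet{liu24}, and the latter also let learning rates grow with depth. Those papers study convergence of the iterates and do not give bounds independent of the size of the game.

Several other ingredients are borrowed. Solving an implicit step by a contraction is due to \citet{nemirovski}, and it underlies clairvoyant learning \citep{clairvoyant}. The telescoping of $\max\Phi_t$ is the be-the-leader argument \citep{kv}. Tsallis entropy is a standard regularizer \citep{alt}. The temperatures adapt the lifting of \citet{lrl} and the learning-rate control of \citet{cautious}.

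Sec.~\ref{sec:lazy} combines the lazy update of \citet{zhou} with the nested restarts used for swap regret by \citet{dagan} and \citet{pr-swap}. Holding early decisions fixed while later ones are solved also appears in CFR-D \citep{cfrd}. For Bayesian games, \citet{pr-cce} remove the dependence on the number of types by using the fact that type probabilities never change. Thm~\ref{thm:lazy} creates the same situation for reach probabilities controlled by the opponents.

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2015)]{alt}
J.~Abernethy, C.~Lee, and A.~Tewari. Fighting bandits with a new kind of smoothness. \emph{NeurIPS}, 2015.

\bibitem[Burch et~al.(2014)]{cfrd}
N.~Burch, M.~Johanson, and M.~Bowling. Solving imperfect information games using decomposition. \emph{AAAI}, 2014.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

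\bibitem[Dagan et~al.(2024)]{dagan}
Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0. \emph{STOC}, 2024.

\bibitem[Fan et~al.(2024)]{fan}
Z.~Fan, C.~Kroer, and G.~Farina. On the optimality of dilated entropy and lower bounds for online learning in extensive-form games. \emph{NeurIPS}, 2024. arXiv:2410.23398.

\bibitem[Farina et~al.(2022a)]{komwu}
G.~Farina, C.-W. Lee, H.~Luo, and C.~Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. \emph{ICML}, 2022.

\bibitem[Farina et~al.(2022b)]{lrl}
G.~Farina, I.~Anagnostides, H.~Luo, C.-W. Lee, C.~Kroer, and T.~Sandholm. Near-optimal no-regret learning dynamics for general convex games. \emph{NeurIPS}, 2022.

\bibitem[Feige and Kilian(1997)]{fk}
U.~Feige and J.~Kilian. Making games short. \emph{STOC}, 1997.

\bibitem[Fiegel et~al.(2023)]{fiegel}
C.~Fiegel, P.~M\'enard, T.~Kozuno, R.~Munos, V.~Perchet, and M.~Valko. Adapting to game trees in zero-sum imperfect information games. \emph{ICML}, 2023.

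\bibitem[Gutoski and Wu(2012)]{gw}
G.~Gutoski and X.~Wu. Parallel approximation of min-max problems. arXiv:1011.2787, version of December 2012.

\bibitem[Ha and Luo(2026)]{haluo}
J.~Ha and H.~Luo. Cautiously adaptive optimistic Hedge in general-sum games: constant regret and (doubly) exponential improvement. arXiv:2611.41020, 2026.

\bibitem[Jambulapati and Tian(2023)]{jt}
A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.

\bibitem[Kalai and Vempala(2005)]{kv}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71(3), 2005.

\bibitem[Liu et~al.(2024)]{liu24}
M.~Liu, G.~Farina, and A.~Ozdaglar. A policy-gradient approach to solving imperfect-information games with best-iterate convergence. arXiv:2408.00751, 2024.

\bibitem[Liu et~al.(2026)]{liu26}
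M.~Liu, G.~Farina, and A.~Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.

\bibitem[Nemirovski(2004)]{nemirovski}
A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15(1), 2004.

\bibitem[Peng and Rubinstein(2023)]{pr-swap}
B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. arXiv:2310.19647, 2023.

\bibitem[Peng and Rubinstein(2024)]{pr-cce}
B.~Peng and A.~Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. arXiv:2406.02357, 2024.

\bibitem[Perolat et~al.(2020)]{perolat}
J.~Perolat et~al. From Poincar\'e recurrence to convergence in imperfect information games: finding equilibrium via regularization. arXiv:2002.08456, 2020.

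\bibitem[Piliouras et~al.(2022)]{clairvoyant}
G.~Piliouras, R.~Sim, and S.~Skoulakis. Beyond time-average convergence: near-optimal uncoupled online learning via clairvoyant multiplicative weights update. \emph{NeurIPS}, 2022.

\bibitem[Sherman(2017)]{sherman}
J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.

\bibitem[Soleymani et~al.(2025)]{cautious}
A.~Soleymani, G.~Piliouras, and G.~Farina. Faster rates for no-regret learning in general games via cautious optimism. \emph{STOC}, 2025.

\bibitem[Soleymani et~al.(2026)]{tropical}
A.~Soleymani, Z.~Fan, L.~J. Ratliff, P.~Jaillet, and G.~Farina. Tropical Gaussian anticoncentration: optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877, 2026.

\bibitem[Soleymani and Piliouras(2026)]{morm}
A.~Soleymani and G.~Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976, 2026.

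\bibitem[Zhou et~al.(2018)]{zhou}
Y.~Zhou, T.~Ren, D.~Yan, J.~Li, and J.~Zhu. Lazy-CFR: fast and near-optimal regret minimization for extensive games with imperfect information. arXiv:1810.04433, 2018.

\bibitem[Zinkevich et~al.(2007)]{zinkevich}
M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret minimization in games with incomplete information. \emph{NeurIPS}, 2007.

\end{thebibliography}

\appendix

\section{Implementation and proof of Lem~\ref{lem:time}}\label{app:impl}

For each player we store the total reward received so far and the sums $\sum_{t'<t}\pi^{-i}_{\sigma_{t'}}(z)$ at terminal histories $z$. Updating them, computing $R^i_{t-1}$, and computing all $c(h)$ and $W(h)$ each take time $O(|H|)$ per player.

\paragraph{One local problem.}
Given $Q$ and $W$, put $y_a=(\max_bQ_b-Q_a)/((1-\gamma)W)\ge0$. By Eq.~\eqref{eq:kkt}, the maximizer is $p_a=(x+y_a)^{-L}$, where $x$ solves $\sum_a(x+y_a)^{-L}=1$. This sum decreases in $x$. It is at least $1$ at $x=1$ and at most $1/2$ at $x=2$.

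Bisection on $[1,2]$ finds $x$ to a small accuracy $\zeta$ in $O(\log(1/\zeta))$ steps. After normalization, every $\ln p_a$ has error at most $2L\zeta$. The objective equals
\[
\max_bQ_b-(1-\gamma)W\sum_ay_ap_a+W\phi(p),
\]
and at the exact maximizer $\sum_ay_ap_a\le\sum_ap_a^{1-\gamma}\le2$. So the computed value has error $O(L\zeta)W$.

\paragraph{One evaluation of $\cB$.}
The value $V(I)$ is $1$-Lipschitz in $Q(I)$ for the maximum norm. Also $\sum_{I'\in succ(I,a)}W(I')\le W(I)$, because the weights $w_s$ do not increase along a play and $\sum_{I'\in succ(I,a)}\pi^{-i}_\sigma(I')\le\pi^{-i}_\sigma(I)$. By backward induction, each computed $Q(I,a)$ has error $O(DL\zeta)W(I)$. By Lem~\ref{lem:local}, each $\ln\tau(I,a)$ then has error $O(DL^2\zeta)$.

The function $G^i_\sigma$ is a constant plus $t$ expected rewards, so $G^i_\sigma(\tau^i)$ has error $O(tD^2L^2\zeta)$. The same bound holds for $\ln\theta_i^+$. We clip the computed temperature to $[b_i,2b_i]$. This does not increase the error, since the exact value lies in that interval by Lem~\ref{lem:contract}.

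The result lies in $\cS_t$, within distance $O(\beta^ktD^2L^2\zeta)$ of $\cB\omega$. This is at most $\varepsilon:=\delta_t/16$ for some $\zeta$ with $\log(1/\zeta)=O(K_t)$. There are at most $|H|$ pairs $(I,a)$, so the evaluation takes time $O(N|H|K_t)$.

\paragraph{The number of evaluations.}
Let $\omega^{(0)},\omega^{(1)},\dots$ be the iterates, and let $e_j=\rho(\omega^{(j)},\cB\omega^{(j)})$. We first bound $e_0$. Unrolling Eq.~\eqref{eq:dp} and using $m\sum_{j\ge s}w_j\le2mw_s$ gives
\[
|Q(I,a)|\le\pi^{-i}_\sigma(I)+\sum_{t'<t}\pi^{-i}_{\sigma_{t'}}(I)+2mW(I).
\]
For the uniform profile $\sigma$ we have $\pi^{-i}_{\sigma_{t'}}(I)\le A^D\pi^{-i}_\sigma(I)$ and $\pi^{-i}_\sigma(I)\le W(I)$. Hence $\|Q(I)\|_\infty\le(tA^D+2m)W(I)$. The first inequality of Lem~\ref{lem:local} bounds the resulting probabilities from below, and the temperatures change by a factor of at most $2$. So
\[
e_0\le\beta^kL\ln(2+4tA^D+8m).
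\]
By Lem~\ref{lem:contract}, $e_{j+1}\le\varepsilon+\frac12(e_j+\varepsilon)$, and thus $e_j\le2^{-j}e_0+3\varepsilon$. The distance tested by the algorithm is at most $e_j+\varepsilon\le2^{-j}e_0+\delta_t/4$. It therefore falls to $\delta_t/2$ within $O(K_t)$ iterations. When the test succeeds, $e_j\le\delta_t/2+\varepsilon\le\delta_t$. \qed

\section{Proof of Lem~\ref{lem:contract}}\label{app:contract}

We give the proof for $F=\cB$. For $\cB_{\hat\sigma}$ it is the same, except that the terms coming from the dependence of $G^i_\sigma$ on $\sigma$ vanish.

\paragraph{Step 1: the range of the temperatures.}
Take any state $(\sigma,\theta)$ and let $g_i=G^i_\sigma(\tau^i)$. The functions $G^i_\sigma(\cdot)$ and $R^i_{t-1}(\cdot)$ differ by at most $2$. By the optimality of $\tau^i$ and Eq.~\eqref{eq:range},
\[
R^i_{t-1}-2-\theta_i\Gamma\le g_i\le R^i_{t-1}+2 .
\]
Since $\theta_i\ge1$ and $4+\Gamma\le w_0/2$, this gives $b_i\le\theta_i^+\le b_i+\theta_i/2$. So $\cS_t$ is invariant, and $\theta_i^+=\theta_i$ forces $\theta_i\in[b_i,2b_i]$.

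\paragraph{Step 2: a path between two states.}
Let $\omega,\omega'\in\cS_t$ be at distance $r>0$. For $x\in[0,1]$, take the state with temperatures $\theta_i^{1-x}(\theta_i')^x$ and probabilities proportional to $\sigma(I,a)^{1-x}\sigma'(I,a)^x$. This path stays in $\cS_t$. The derivative of a log-probability along it is $\ln(\sigma'(I,a)/\sigma(I,a))$ minus an average of such terms at $I$.

Rescale the parameter to run over $[0,2r]$, and from now on let $(\sigma,\theta)$ denote the moving state. With $v_s=\beta^{s-k}$,
\begin{equation}\label{eq:speed}
|\partial\ln\sigma(I,a)|\le v_{s(I)},\qquad|\partial\ln\theta_i|\le v_0 .
\end{equation}
It suffices to prove that, almost everywhere on the path,
\begin{equation}\label{eq:goal}
|\partial\ln\tau(I,a)|\le v_{s(I)}/4,\qquad|\partial\ln\theta^+_i|\le v_0/4 .
\end{equation}
Integrating over $[0,2r]$ then bounds the distance between the images by $r/2$.

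Fix a player $i$. We have $m\sum_{l=0}^jv_l\le2mv_j$. So Eq.~\eqref{eq:speed} and Assumption~\ref{asmp} give
\begin{align}
|\partial\ln W(h)|&\le2mv_{s(h)}&&\text{if some player moves at }h,\label{eq:any}\\
|\partial\ln W(h)|&\le2mv_{s(h)-1}&&\text{if $i$ moves at }h,\label{eq:own}\\
|\partial\ln\pi^{-i}_\sigma(z)|,\ |\partial\ln\pi_\sigma(z)|&\le2m&&\text{if $z$ is terminal}.\label{eq:term}
\end{align}
Eq.~\eqref{eq:own} holds because all earlier moves of other players have stage less than $s(h)$.

\paragraph{Step 3: the strategies.}
By Lem~\ref{lem:local}, all quantities in Eq.~\eqref{eq:dp} are smooth along the path. Since $\tau(I)$ is an interior maximizer,
\[
\partial V(I)=\langle\partial Q(I),\tau(I)\rangle+\phi(\tau(I))\,\partial W(I).
\]
Fix $I\in\cI^i$ of stage $s$. Substituting this identity repeatedly into Eq.~\eqref{eq:dp} gives
\begin{equation}\label{eq:dQ}
\partial Q(I,a)=\sum_{h\in I}\pi^{-i}_\sigma(h)\,\mathbb E[X\mid ha].
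\end{equation}
Here play continues from $ha$ under the profile $\mu=(\tau^i,\sigma^{-i})$ and ends at $z$, and
\[
X=u^i(z)\,\partial\ln\pi^{-i}_\sigma(z)+\theta_i\sum_{h'}w_{s(h')}\Big(\phi(\mu(h'))\,\partial\ln W(h')+\chi(h')\Big).
\]
The sum runs over the histories $h'$ of the continuation at which a player moves. The term $\chi(h')$ is $0$ if $i$ moves at $h'$, and is $\partial\phi(\sigma(h'))$ otherwise. Rewards from earlier rounds do not appear in $X$, because they are constant along the path.

Put $E=\beta^{k-s}/m$, so that $E=w_sv_{s-1}=w_sv_s/\beta$ and $E\ge1/m$. We bound three parts of $X$.
\begin{itemize}
\item By Eq.~\eqref{eq:term}, the terminal term is at most $2m\le2m^2\theta_iE$ in absolute value.
\item There are at most $m$ further moves of stage $s$, all made by $i$. By Eqs.~\eqref{eq:phi} and \eqref{eq:own}, they contribute at most $m\cdot\theta_iw_s\cdot2mv_{s-1}=2m^2\theta_iE$.
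\item By Eqs.~\eqref{eq:phi}, \eqref{eq:speed} and \eqref{eq:any}, a move of stage $j>s$ contributes at most $\theta_iw_j(2mv_j+2v_j)\le4m\theta_iw_jv_j$. Since $w_jv_j=\beta^{k-j+1}/m$, all such moves contribute at most $4m^2\theta_i\sum_{j>s}w_jv_j\le8m^2\theta_iE$.
\end{itemize}
Thus $|X|\le12m^2\theta_iw_sv_s/\beta$. Recall that $W(I)=\theta_iw_s\pi^{-i}_\sigma(I)$. Eqs.~\eqref{eq:dQ} and \eqref{eq:own} give
\[
\frac{\|\partial Q(I)\|_\infty}{W(I)}\le\frac{12m^2v_s}{\beta},\qquad
\frac{|\partial W(I)|}{W(I)}\le\frac{2mv_s}{\beta}.
\]
By Lem~\ref{lem:local}, $|\partial\ln\tau(I,a)|\le50Lm^2v_s/\beta=v_s/4$. This is the first half of Eq.~\eqref{eq:goal}.

\paragraph{Step 4: the temperatures.}
The number $g_i=G^i_\sigma(\tau^i)$ changes through $\sigma$ and through $\tau^i$. By Eq.~\eqref{eq:term}, the first contribution to $\partial g_i$ is at most $4m$ in absolute value.

Since $\tau^i$ is an interior maximizer in Eq.~\eqref{eq:map}, the second contribution is $-\theta_i$ times the derivative of $\Psi(\tau^i,\sigma^{-i})$ through $\tau^i$ alone. That derivative is an expected sum over the moves of a play drawn from $\mu$. A move at $h$ contributes $w_{s(h)}\phi(\mu(h))\,\partial\ln\pi^i_\tau(h)$, plus $w_{s(h)}\partial\phi(\tau(h))$ if the mover is $i$. By Step~3 and Eq.~\eqref{eq:phi}, a move of stage $j$ contributes at most $w_j(2mv_j+2v_j)/4\le mw_jv_j$. The derivative is therefore at most $m^2\sum_{j\ge1}w_jv_j\le2m\beta^k$ in absolute value.

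Hence $|\partial g_i|\le4m+2m\beta^k\theta_i\le3m\beta^k\theta_i$. The function $\theta_i^+=\max\{1,-g_i/w_0\}$ is Lipschitz along the path, and Step~1 gives $\theta_i\le2b_i\le2\theta_i^+$. So almost everywhere,
\[
|\partial\ln\theta_i^+|\le\frac{|\partial g_i|}{w_0\theta_i^+}\le\frac{6m\beta^k}{w_0}=\frac{6m^2}{\beta}\,v_0\le\frac{v_0}4 .
\]
This completes the proof of Eq.~\eqref{eq:goal}. \qed

\section{Proof of Thm~\ref{thm:rg}}\label{app:rg}

\paragraph{The game.}
Fix an input of length $n$ and pad all messages to fixed lengths. Chance first draws the verifier's coins. Each bit sent by a prover is a move, and its infoset is everything that this prover has sent and received so far. Player~1 receives $1$ on acceptance and $-1$ on rejection, and player~2 receives the opposite.

This game has perfect recall, $A=2$ and $D=\mathrm{poly}(n)$. The block indices are stages satisfying Assumption~\ref{asmp}. The value is at least $1/3$ on yes-instances and at most $-1/3$ on no-instances. A history has polynomial length, and its infoset or terminal reward is computed by running the verifier.

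Apply Thm~\ref{thm:lazy} with $M=800D^2$ and $\delta=1/(40D)$. Then $T=M^k$ is polynomial in $n$, and both regrets are at most $T/10$. Comparing each player with a minimax strategy shows that $\frac1T\sum_tu^1(\sigma_t)$ is within $1/10$ of the value. It remains to compute this average to within $1/10$ in polynomial space.

\paragraph{The simulation.}
We define a deterministic recursive procedure. On input $(t,I,a)$, it returns a rational $\hat q_t(I,a)\in[-1,1]$ with $O(\log D+1)$ bits that is within $\delta$ of $q_t(I,a)$. Here $\sigma_t$ is the exact profile that the schedule of Sec.~\ref{sec:lazy} produces from the outputs $\hat q_{t'}$ with $t'<t$. Repeated calls return the same number, so these outputs define a single valid run of the algorithm.

The number $q_t(I,a)$ is a ratio of two sums over at most $2^{\mathrm{poly}(n)}$ histories. Up to sign, each term is a chance probability times at most $D$ probabilities $\sigma_t(I',a')$. Every Hedge probability is at least $\frac12e^{-2\eta M}$, so the denominator is at least $2^{-\mathrm{poly}(n)}$. Polynomially many bits of working precision therefore suffice.

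The procedure enumerates the histories and keeps two running sums. Whenever it needs $\sigma_t(I',a')$, it obtains the values $\hat q_{t'}(I',\cdot)$ with $t'<t$ by recursive calls, adds them up, and evaluates the Hedge formula to the working precision. Each call uses polynomial space of its own, and the recursion has depth at most $T$. The total space is thus polynomial. The same enumeration computes $\frac1T\sum_tu^1(\sigma_t)$ to within $1/10$, and the sign of the result decides the input.

\paragraph{The classes $\mathrm{RG}(j)$.}
The two conversations of a $j$-turn game are private. Serializing the two messages of each turn therefore changes neither prover's information, and gives at most $2j$ blocks. Hence $\mathrm{RG}(j)\subseteq\mathrm{PSPACE}$. For $j\ge2$, the reverse inclusion follows from $\mathrm{RG}(2)=\mathrm{PSPACE}$ \citep{fk}. \qed

\end{document}
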